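\documentclass[a4paper,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cB}{\mathcal B}
\newcommand{\la}{\lambda}
\newcommand{\ahut}{\widehat{a}}
\newcommand{\norm}[1]{\|#1\|}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title[Admissibility for parabolic Volterra systems]
{Admissibility for parabolic Volterra systems by a pointwise estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Parabolic Volterra systems with $1$-regular scalar kernels are considered
on Banach spaces. The two admissibility theorems of Haak and Jacob are
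deduced from one pointwise estimate of the output, which follows from
Gronwall's inequality and Fourier inversion. Neither subordination nor
Hardy spaces are needed. An example on $c_0$ shows that their logarithmic
condition is not sufficient at the exponent $1/2$.
\end{abstract}

\maketitle

\section{Introduction}

Let $X$ and $Y$ be complex Banach spaces, and consider the observed
Volterra equation
\begin{equation}\label{V}\tag{V}
   x(t)=x_0+\int_0^t a(t-s)\,Ax(s)\,ds,\qquad y(t)=Cx(t).
\end{equation}
The operator $A$ is closed and densely defined in $X$. We write $X_1$ for
$\cD(A)$ with the graph norm, and assume throughout that $C\in\cB(X_1,Y)$.
The kernel $a\in L^1_{\rm loc}(\RR_+)$ grows sub-exponentially, so its
Laplace transform $\ahut$ is holomorphic on $\CC_+=\{\Re\la>0\}$.

Following Pr\"uss \cite{Pruess}, we call \eqref{V} \emph{parabolic} if
there is a constant $M$ such that, for all $\la\in\CC_+$,
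\begin{enumerate}
\item[(P1)] $\ahut(\la)\ne0$ and $1/\ahut(\la)\in\varrho(A)$,
\item[(P2)] $\norm{(I-\ahut(\la)A)^{-1}}\le M$.
\end{enumerate}
The kernel is \emph{$1$-regular} if $|\la\ahut'(\la)|\le\kappa|\ahut(\la)|$
on $\CC_+$ for some $\kappa$. It is \emph{sectorial of angle $\theta$} if
$\ahut$ maps $\CC_+$ into $\Sigma_\theta=\{z\ne0:|\arg z|<\theta\}$.

By \cite[Theorem I.3.1]{Pruess}, a parabolic equation with a $1$-regular
kernel has a unique \emph{solution family} $(S(t))_{t\ge0}$ in $\cB(X)$.
This family is strongly continuous and uniformly bounded, it commutes with
$A$, and its Laplace transform is
\[
   H(\la)=\la^{-1}(I-\ahut(\la)A)^{-1},\qquad\la\in\CC_+.
\]
This existence theorem is needed to state the problem. It is the only
result on Volterra equations that our proofs use.

\begin{definition}\label{def:adm}
We call $C$ \emph{finite-time admissible} for $(S(t))_{t\ge0}$ if, for
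suitable $K,\eta>0$,
\[
   \norm{CS(\cdot)x}_{L^2(0,t;Y)}\le Ke^{\eta t}\norm{x},
   \qquad t\ge0,\ x\in\cD(A).
\]
The same definition applies to a $C_0$-semigroup generated by $A$.
\end{definition}

For semigroups, this notion is surveyed in \cite{JPsurvey}. For Volterra
equations, see \cite{BF,HJPP,JP07,Jung}. Haak and Jacob \cite{HJ} have two
main results on it, both for $1$-regular kernels. One of them,
\cite[Theorem~3.1]{HJ}, passes admissibility from an exponentially stable
semigroup to the solution family when $a$ is sectorial of angle less than
$\pi/2$. The other, \cite[Theorem~3.6]{HJ}, is modelled on a theorem of
Zwart \cite{Zwart} for semigroups. It says that, for a parabolic equation,
$C$ is finite-time admissible if
\[
   \sup_{r>0}\ (1+\log^+r)^\alpha\,r^{1/2}\,\norm{CH(r)}<\infty
   \qquad\text{for some }\alpha>\tfrac12 .
\]
Numbering and comparisons refer to the arXiv version of \cite{HJ}. That
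version adopts Pr\"uss's notion of parabolicity and uses (P2), although it
displays only (P1). The revised version lists both.

The only earlier proofs known to us are those of Haak and Jacob, who treat
the two theorems separately. For the first, they represent $S(t)$ as an
integral of the semigroup against a density $v_t$, using
\cite[Proposition~I.3.5]{Pruess}, and bound $\norm{v_t}_{L^2}$ by a Hardy
space estimate for a family of scalar Volterra equations. For the second,
they combine $H^\infty$ and $H^2$ estimates, the vector-valued Plancherel
theorem and a dyadic decomposition of time.

Our observation is that, under either set of hypotheses, already the
\emph{operator norm} of $CS(t)$ is square integrable near $t=0$. So no
orthogonality is needed, and a single pointwise estimate replaces all the
steps just listed. It holds in arbitrary Banach spaces, whereas the
Plancherel theorem requires Hilbert spaces.

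The ingredients of this estimate are known. Inverting the derivative of a
Laplace transform on a line $\Re\la\approx1/t$ is a device from
\cite{Pruess}, applied to scalar functions in \cite[Proposition~2.1]{HJ}.
The formula for $H'$ and the comparison of $CH(\la)$ with $CH(|\la|)$ both
occur in the proof of \cite[Theorem~3.6]{HJ}. There the comparison is
derived from its scalar analogue \cite[Lemma~8.1]{Pruess}; here it is read
off from the formula for $H'$. The growth bound for $1/\ahut$, which we
get from the Schwarz--Pick lemma, is proved in \cite[Lemma~2.2]{HJ} by a
Poisson integral, following \cite{MP}. For analytic semigroups, passing
from resolvent bounds to pointwise bounds is standard; compare \cite{BDE}.

Section~2 contains the pointwise estimate and Section~3 the two theorems.
Section~4 gives examples and is not needed for the proofs. The letter $K$
stands for positive constants, not always the same, that are independent
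of $x$ and of the time and frequency variables.

\section{Growth transfer}

In this section \eqref{V} is parabolic and $a$ is $1$-regular. We transfer
a bound for $CH$ on the real half-line $[1,\infty)$ to a bound for $CS$.

\begin{proposition}\label{prop}
Let $\beta>0$, let $w:[1,\infty)\to(0,\infty)$ be non-increasing, and
suppose that $\norm{CH(r)}\le r^{-\beta}w(r)$ for $r\ge1$. Then
\[
   \norm{CS(t)x}\le Ke^{t}\,t^{\beta-1}\,w(1+1/t)\,\norm{x},
   \qquad t>0,\ x\in\cD(A).
\]
\end{proposition}

The proof rests on a differential inequality.

\begin{lemma}\label{lem}
The function $F=CH:\CC_+\to\cB(X,Y)$ is holomorphic, and with
$L=1+\kappa(M+1)$,
\[
   \norm{\la F'(\la)}\le L\norm{F(\la)}\le Le^{\pi L/2}\norm{F(|\la|)},
   \qquad\la\in\CC_+.
\]
\end{lemma}

\begin{proof}
The operators $I-\ahut(\la)A\in\cB(X_1,X)$ are invertible and depend
holomorphically on $\la$. Hence their inverses $G(\la)\in\cB(X,X_1)$ do so
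too, and $G'=\ahut'\,GAG=(\ahut'/\ahut)\,G(G-I)$. Differentiating
$F(\la)=\la^{-1}CG(\la)$ gives
\[
   \la F'(\la)=F(\la)\Bigl[\frac{\la\ahut'(\la)}{\ahut(\la)}
   \bigl(G(\la)-I\bigr)-I\Bigr].
\]
The bracket has norm at most $L$ in $\cB(X)$, which proves the first
inequality. On the arc $\la=re^{i\varphi}$, $|\varphi|<\pi/2$, this
inequality reads
$\norm{\partial_\varphi F(re^{i\varphi})}\le L\norm{F(re^{i\varphi})}$.
Gronwall's inequality yields
$\norm{F(re^{i\varphi})}\le e^{L|\varphi|}\norm{F(r)}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Let $x\in\cD(A)$ and $\sigma\ge1$. Since $AS(t)x=S(t)Ax$, the orbit
$S(\cdot)x$ is bounded and continuous in $X_1$. So $CS(\cdot)x$ is bounded
and continuous, with Laplace transform $F(\cdot)x$. The function
$te^{-\sigma t}CS(t)x$, extended by zero to $t<0$, is therefore continuous
and integrable on $\RR$, with Fourier transform
$\tau\mapsto-F'(\sigma+i\tau)x$. By Lemma~\ref{lem} and the monotonicity
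of $w$,
\[
   \int_\RR\norm{F'(\sigma+i\tau)}\,d\tau
   \le Kw(\sigma)\int_\RR\frac{d\tau}{|\sigma+i\tau|^{1+\beta}}
   \le K\sigma^{-\beta}w(\sigma).
\]
Thus Fourier inversion applies, and gives
\[
   te^{-\sigma t}\norm{CS(t)x}\le K\sigma^{-\beta}w(\sigma)\norm{x},
   \qquad t>0.
\]
Take $\sigma=1+1/t$, so that $e^{\sigma t}=e^{1+t}$ and
$\sigma^{-\beta}\le t^\beta$.
\end{proof}

\section{The two sufficient conditions for admissibility}

In both theorems we obtain a bound $\norm{CS(t)x}\le e^tm(t)\norm{x}$,
where $m$ is square integrable on $(0,1)$ and bounded on $[1,\infty)$.
This implies finite-time admissibility, since then
$\norm{CS(\cdot)x}_{L^2(0,t;Y)}\le Ke^t(1+t)^{1/2}\norm{x}$. We write
$R(z,A)=(z-A)^{-1}$.

\begin{theorem}[{\cite[Theorem~3.1]{HJ}}]\label{thm:one}
Suppose that $a$ is $1$-regular and sectorial of angle $\theta<\pi/2$, and
that $A$ generates an exponentially stable $C_0$-semigroup
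$(T(t))_{t\ge0}$ for which $C$ is finite-time admissible. Then $C$ is
finite-time admissible for $(S(t))_{t\ge0}$ as well.
\end{theorem}

\begin{proof}
For $x\in\cD(A)$, splitting $\RR_+$ into unit intervals gives
\[
   \int_0^\infty\norm{CT(s)x}^2\,ds\le K\sum_{n\ge0}\norm{T(n)x}^2
   \le K\norm{x}^2.
\]
Apply the Cauchy--Schwarz inequality to
$CR(z,A)x=\int_0^\infty e^{-zs}CT(s)x\,ds$. As $\cD(A)$ is dense, we get
the usual Weiss condition
\begin{equation}\label{eq:weiss}
   \norm{CR(z,A)}\le K(\Re z)^{-1/2},\qquad z\in\CC_+.
\end{equation}

Now let $z=z(\la)=1/\ahut(\la)$. Then $z\in\Sigma_\theta$, so
$\Re z\ge|z|\cos\theta$. In particular $(I-\ahut(\la)A)^{-1}=zR(z,A)$ has
norm at most $\sup_t\norm{T(t)}/\cos\theta$, and \eqref{V} is parabolic.
The holomorphic function $g=z^{\pi/(2\theta)}$ maps $\CC_+$ into itself.
By the Schwarz--Pick lemma, for $r\ge1$,
\[
   \frac{|g(r)|-|g(1)|}{|g(r)|+|g(1)|}
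   \le\biggl|\frac{g(r)-g(1)}{g(r)+\overline{g(1)}}\biggr|
   \le\frac{r-1}{r+1}.
\]
Hence $|g(r)|\le r|g(1)|$, that is, $|z(r)|\le r^{2\theta/\pi}|z(1)|$.
With \eqref{eq:weiss} we obtain
\[
   \norm{CH(r)}=\frac{|z(r)|}{r}\,\norm{CR(z(r),A)}
   \le K\,\frac{|z(r)|^{1/2}}{r}\le Kr^{\theta/\pi-1},\qquad r\ge1.
\]
Proposition~\ref{prop}, with $\beta=1-\theta/\pi$ and constant $w$, gives
\begin{equation}\label{eq:power}
   \norm{CS(t)x}\le Ke^t\,t^{-\theta/\pi}\norm{x},
   \qquad t>0,\ x\in\cD(A).
\end{equation}
Since $\theta/\pi<1/2$, the theorem follows.
\end{proof}

The second paragraph of this proof uses only \eqref{eq:weiss} and the
boundedness of the semigroup. So the additional assumptions on $X$, $Y$
and $A$ in \cite[Corollary~3.2]{HJ} can be dropped.

\begin{corollary}\label{cor}
Suppose that $a$ is $1$-regular and sectorial of angle $\theta<\pi/2$,
that $A$ generates a bounded $C_0$-semigroup, and that $C$ satisfies
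\eqref{eq:weiss}. Then \eqref{eq:power} holds, and $C$ is finite-time
admissible for $(S(t))_{t\ge0}$.
\end{corollary}

The second theorem needs neither a semigroup nor a sectorial kernel. Its
hypothesis is required only for $r\ge1$.

\begin{theorem}[{\cite[Theorem~3.6]{HJ}}]\label{thm:two}
Suppose that \eqref{V} is parabolic and $a$ is $1$-regular. If
\begin{equation}\label{eq:log}
   \sup_{r\ge1}\ (1+\log r)^\alpha\,r^{1/2}\,\norm{CH(r)}<\infty
\end{equation}
for some $\alpha>1/2$, then $C$ is finite-time admissible for
$(S(t))_{t\ge0}$.
\end{theorem}

\begin{proof}
Proposition~\ref{prop}, with $\beta=1/2$ and $w(r)=K(1+\log r)^{-\alpha}$,
gives
\[
   \norm{CS(t)x}\le Ke^t\,t^{-1/2}\bigl(1+\log(1+1/t)\bigr)^{-\alpha}
   \norm{x},\qquad t>0,\ x\in\cD(A),
\]
and $\int_0^1t^{-1}(1+\log(1/t))^{-2\alpha}\,dt=(2\alpha-1)^{-1}$ is
finite.
\end{proof}

\section{Examples}

\subsection*{Diffusion of distributed order}
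Let $\omega>0$ and $0<p<q<1$. As in \cite[Section~4]{HJ}, the equation
$\omega D_t^px+D_t^qx=Ax$ with Caputo derivatives takes the form \eqref{V}
with
\[
   \ahut(\la)=(\omega\la^p+\la^q)^{-1}.
\]
For $\la\in\CC_+$, both summands lie in the convex sector $\Sigma_\theta$
with $\theta=q\pi/2$. So $a$ is sectorial of that angle, and
\[
   \Bigl|\frac{\la\ahut'(\la)}{\ahut(\la)}\Bigr|
   \le\frac{\omega|\la|^p+|\la|^q}{\Re(\omega\la^p+\la^q)}
   \le\frac1{\cos\theta}.
\]
If $A$ generates a bounded $C_0$-semigroup and $C$ satisfies
\eqref{eq:weiss}, Corollary~\ref{cor} gives finite-time admissibility,
with $\norm{CS(t)x}\le Ke^tt^{-q/2}\norm{x}$.

\subsection*{The exponent $\alpha=1/2$}
This case of Theorem~\ref{thm:two} is left open in \cite{HJ}. It fails in
general Banach spaces; we make no claim about Hilbert spaces. Let
$a\equiv1$ and $X=Y=c_0$, with unit vectors $(e_n)_{n\ge1}$, and define
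diagonal operators by
\[
   Ae_n=-2^ne_n,\qquad Ce_n=2^{n/2}n^{-1/2}e_n.
\]
The equation is parabolic with $M=1$, and $H(r)=R(r,A)$. For $r\ge1$ and
$u=|\log(2^{-n}r)|$ we have $1+\log r\le n(2+u)$, and therefore
\[
   (1+\log r)^{1/2}\,r^{1/2}\,\frac{2^{n/2}n^{-1/2}}{r+2^n}
   \le(2+u)^{1/2}e^{-u/2}\le\sqrt2 .
\]
Thus \eqref{eq:log} holds with $\alpha=1/2$. Also, $\norm{CH(r)}\le1$ for
$0<r\le1$. On the other hand, $x_N=e_1+\dots+e_N$ has norm one, and
$\norm{CS(t)x_N}^2\ge e^{-4}2^n/n$ whenever $n\le N$ and
$2^{-n}\le t\le2^{1-n}$. Hence
\[
   \int_0^1\norm{CS(t)x_N}^2\,dt\ge e^{-4}\sum_{n=1}^N\frac1n
   \longrightarrow\infty,
\]
and $C$ is not finite-time admissible.

\subsection*{The role of (P2)}
Theorem~\ref{thm:two} would be false under (P1) alone, even for bounded
solution families. Take $a\equiv1$, $X=Y=\ell^2$, $Ae_n=(in-1)e_n$ and
$Ce_n=n^{1/4}e_n$. Then (P1) holds and $\norm{CH(r)}\le(1+r)^{-3/4}$ for
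$r>0$, but $\norm{CS(t)e_n}=n^{1/4}e^{-t}$.

\end{document}
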